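\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\F{\mathbb F}
\newcommand\cL{\mathcal L}
\newcommand\one{\mathbf 1}
\newcommand\pfn{p_{\mathrm{fn}}}
\newcommand\pfp{p_{\mathrm{fp}}}
\newcommand\sens{\mathrm{sens}}
\newcommand\errI{\mathrm{err}_{\mathrm I}}
\newcommand\rhoinfo{\rho_{\mathrm{info}}}
\DeclareMathOperator\Prob{\mathbb P}
\DeclareMathOperator\E{\mathbb E}
\DeclareMathOperator\Var{Var}
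\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\KL{KL}
\DeclareMathOperator*\avg{avg}

\title[The Shannon limit of multipools]
  {The Shannon limit of multipools in noisy one-stage group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{05B05, 62C10, 94A15, 94B25}
\keywords{Group testing, multipool, Kautz--Singleton design, sensitivity,
  channel capacity, pairwise independence, all-or-nothing transition}

\begin{document}

\begin{abstract}
A multipool is a pooling design with constant row and column sums in which
two items share few pools. The Reed--Solomon designs of Kautz and Singleton
are the standard example. With the COMP and NCOMP decoders, such designs miss
the Shannon limit by a constant factor.

We determine what optimal decoding achieves at small prevalence when a single
test carries little information. In this regime \emph{every} multipool has a
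sharp threshold at the Shannon limit. With more tests, the sensitivity tends to
one and the Type~I error to zero. With fewer, every decoder has vanishing
sensitivity or flags almost only uninfected items. No randomness or symmetry of
the design is assumed.

In particular, the unmodified Kautz--Singleton design comes within a factor
$1+\varepsilon$ of capacity on every sufficiently noisy symmetric channel.
For any fixed noise, including none, pools drawn at random from a block design
attain the Shannon limit, so pairwise independence within the pools suffices.
For complete multipools with noiseless tests we prove a weaker statement:
optimal decoding exceeds the best rate of COMP.
\end{abstract}

\maketitle

\section{Introduction}

In one-stage group testing, $n$ items are distributed over $t$ pools, all pools
are tested at once, and the infected items are inferred from the results.
Information theory gives a lower bound on~$t$, the \emph{Shannon limit}:
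together, the tests must carry as much information as the list of infected items
contains. Suitable random designs attain this bound.

Laboratories often prefer structured designs. A \emph{multipool}
\cite{Tau20,ST20} has pools of equal size, puts all items into equally many
pools, and lets two items meet in at most one pool. We also allow a larger
overlap~$\kappa$, which includes all Reed--Solomon designs of \cite{KS64}.
Schumacher and T\"aufer \cite{ST20} showed that the three multipool conditions
determine the error probabilities of the COMP and NCOMP decoders, which judge an
item by its own pools. The optimal decoder uses all results at once, so its
performance could depend on the whole design.

We show that the three conditions also determine the threshold for optimal
decoding, provided that each test carries little information, and that this
threshold is the Shannon limit. The proviso is met in two situations: when the
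tests are very noisy, and when tests of any quality are run on a small random
selection of the pools.

\subsection{Motivation: overclocking a multipool}

It is observed in \cite{ST20} that a multipool remains useful well beyond the
prevalence at which its worst-case guarantee expires. However, false positives
take over as the prevalence approaches the information theoretic
threshold~$\rhoinfo$, at which the entropy of the items equals one bit per
test. At small prevalence the formulas of \cite{ST20} show that noiseless COMP
stops at $\log2\approx0.693$ bits per test. This leaves open whether the loss is
caused by the decoder or by the design.

Tran and Scarlett \cite{TS26} ask the corresponding question for exact recovery:
how many tests does an optimal decoder need on the Kautz--Singleton design?
We use the criteria of \cite{ST20}, namely high sensitivity and small Type~I
error, which amount to approximate recovery.

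\subsection{Optimal decoding in non-adaptive group testing}

The Shannon limit for approximate recovery is attained by designs with
independent entries \cite{SC16} and, with efficient decoding, by spatially
coupled random designs \cite{CGHL20,CHH24}. For the standard random designs with
noiseless tests, essentially nothing can be recovered below it
\cite{TAS20,NZ21,CGH22}. All these proofs average over independent placements of
the items, see \cite{AJS19} for a survey.

For the Kautz--Singleton design, Inan, Kairouz, Wootters and \"Ozg\"ur
\cite{IKWO19} obtained the optimal order of tests, with and without noise.
The best noiseless constant that we know of is due to \cite{TS26} and equals that
of COMP on a random design. We know of no earlier result in which this design
approaches the Shannon limit at a pool size that maximizes the information
per test.

Two lines of work in coding theory are similar in spirit. Reed--Muller codes
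achieve capacity because of their symmetries \cite{KKM17,RP24}, and random
puncturings of codes with large distance behave like random codes
\cite{RW14,GM22}. Neither applies here. A multipool need not have any symmetry,
and a bound on the overlap of two columns does not control the distance between
the test results of two sets of far more than $m$ items, where $m$ is the
column sum.

\subsection{Method}

We reveal a fraction~$\tau$ of the infected items and a fraction~$s$ of the test
results, and study the remaining entropy. Suppose that a fraction~$r$ of the
other infected items can be identified. We prove that one more revealed item is
then worth \emph{at most}, and one more test \emph{at least}, $1-r$ times its
value for independent tests. The unknown~$r$ cancels in the ratio, and
integrating the resulting differential inequality gives the entropy.

The main step is the bound for a test. It requires that the unidentified items in
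a pool are Poisson distributed under the posterior. The overlap condition
controls only their conditional mean. We obtain all higher moments by applying
the statement about the mean after revealing further items of the same pool.

Integrating derivatives of the entropy is the area theorem method of
\cite{MMU08}, used for group testing in \cite{NZ21}. Revealing random
coordinates goes back to \cite{Mon08}, and first order equations for the entropy
in two parameters appear in \cite{Mou21}. The description of the Poisson law by
adding a point underlies the Chen--Stein method \cite{Che75}.

Section~\ref{sec:results} states the model and the results.
Sections~\ref{sec:item} and~\ref{sec:pool} prove the bounds for an item and for
a test, and Section~\ref{sec:integration} combines them.
Section~\ref{sec:noiseless} treats noiseless tests on complete multipools, and
Section~\ref{sec:matrices} applies the main theorem to concrete matrices.

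\section{Notation and results}\label{sec:results}

\subsection{Notation}

The states $X_1,\dots,X_n\in\{0,1\}$ of the items are independent with
$\Prob(X_j=1)=\rho$, and we identify $X$ with the set of infected items.
Logarithms are natural, $h$ is the binary entropy, $\KL$ is the relative
entropy, and $L=\log(1/\rho)$. Thus $H(X)=(1+o(1))n\rho L$ as $\rho\to0$.

\begin{definition}
An \emph{$(n,q,m,\kappa)$-multipool} is a family of pools
$\Pi_1,\dots,\Pi_t\subseteq\{1,\dots,n\}$ such that
\begin{enumerate}[(M1)]
\item every pool has $q\ge2$ items,
\item every item lies in $m$ pools,
\item two different items share at most $\kappa$ pools.
\end{enumerate}
\end{definition}

It follows that $t=nm/q$. The multipools of \cite{ST20} have $\kappa=1$.
In the \emph{Kautz--Singleton design} of dimension $d\ge2$ over a finite
field~$\F$, the items are the polynomials of degree less than~$d$. The pools are
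the sets $\{f:f(x)=y\}$, where $y\in\F$ and $x$ runs through $m$ distinct
evaluation points.

The noise has two parts. First, each infected item is \emph{active} in each of
its pools independently with probability $1-u$, where $u\in[0,1)$ models
dilution. Second, the result $Y_i$ is drawn from $P_1$ if $\Pi_i$ contains an
active infected item, and from $P_0$ otherwise. Here $P_0\ne P_1$ are
distributions on a finite set. If $N_i=|X\cap\Pi_i|$, the results are therefore
conditionally independent with laws $Q_{u^{N_i}}$, where $0^0=1$ and
\[
  Q_\pi=\pi P_0+(1-\pi)P_1 .
\]
The PCR model of \cite{ST20} has $u=\pfn$, $P_0=\mathrm{Ber}(\pfp)$ and
$P_1=\mathrm{Ber}(1)$. \emph{Symmetric noise} of level~$p$ has $u=0$,
$P_0=\mathrm{Ber}(p)$ and $P_1=\mathrm{Ber}(1-p)$.

We measure the strength of a test by~$\Delta$ and the information of the second
noise step by~$F$, where
\[
  \Delta=\sum_y\frac{(P_0(y)-P_1(y))^2}{P_0(y)+P_1(y)},\qquad
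  F(\pi)=H(Q_\pi)-\pi H(P_0)-(1-\pi)H(P_1).
\]
A pool contains $c=\rho q$ infected items on average. With $N$ Poisson of
mean~$c$, the information per test and the \emph{normalized number of tests} are
\[
  C=F\bigl(e^{-(1-u)c}\bigr)-\E F(u^N),\qquad
  \alpha=\frac{tC}{n\rho L}=\frac{mC}{cL}.
\]
Every design with pools of size~$q$ satisfies $I(X;Y)\le(1+o(1))tC$, so the
Shannon limit is $\alpha=1$. For noiseless tests with $c=\log2$ we have
$C=\log2$, and $\alpha=1$ is asymptotically the condition $\rho=\rhoinfo$.

A decoder maps $Y$ to a vector $Z\in\{0,1\}^n$. With $j$ a uniformly random
item, its \emph{sensitivity} and \emph{Type~I error} are
\[
  \sens=\Prob(Z_j=1\mid X_j=1),\qquad\errI=\Prob(X_j=0\mid Z_j=1),
\]
where $\errI=1$ if no item is ever flagged. The \emph{Bayes decoder} sets
$Z_j=1$ if and only if $\Prob(X_j=1\mid Y)>1/2$.

\subsection{Results}

\begin{theorem}\label{thm:main}
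For all $u\in[0,1)$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the
following property. Take any $(n,q,m,\kappa)$-multipool, any $P_0,P_1$, and any
prevalence such that
\[
  \rho\le\delta,\qquad\kappa\Delta\le\delta,\qquad
  c,\alpha\in[\varepsilon,1/\varepsilon].
\]
Then the following statements hold.
\begin{enumerate}[(a)]
\item $\bigl|I(X;Y)/H(X)-\min\{1,\alpha\}\bigr|\le\varepsilon$.
\item If $\alpha\ge1+\varepsilon$, the Bayes decoder has $\sens\ge1-\varepsilon$
  and $\errI\le\varepsilon$.
\item If $\alpha\le1-\varepsilon$, every decoder has
  $\sens\cdot(1-\errI)\le\varepsilon$.
\end{enumerate}
\end{theorem}

There is no condition on~$n$. The theorem thus covers the linear regime with
small fixed prevalence as well as sublinear regimes.

\begin{corollary}\label{cor:KS}
Let $d\ge2$ and $\varepsilon\in(0,1/2)$. There is $p_0<1/2$ such that the
following holds for symmetric noise of any fixed level $p\in(p_0,1/2)$ and all
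sufficiently large fields~$\F$. Take the Kautz--Singleton design of
dimension~$d$ with arbitrary evaluation points, let $\rho q=\log2$, and put
\[
  t^*=\frac{n\rho L}{\log2-h(p)} .
\]
If $t\ge(1+\varepsilon)t^*$, the Bayes decoder has $\sens\ge1-\varepsilon$ and
$\errI\le\varepsilon$. If $t\le(1-\varepsilon)t^*$, every decoder has
$\sens\cdot(1-\errI)\le\varepsilon$.
\end{corollary}

\begin{remark}
The denominator of $t^*$ is the channel capacity, so $t^*$ is the Shannon limit
for all designs, adaptive ones included. The noise does not make the problem easy
for NCOMP. For $d=2$, the results of the pools of item~$j$ are i.i.d.\ given
$X_j$, and the relative entropy between the two cases is $\log2-h(p)+o(1)$ per
pool. By Stein's lemma, a decoder that uses only these results needs
$(1-o(1))t^*/\log2\approx1.44\,t^*$ tests, for every~$p$.
\end{remark}

A pool that is not tested is a pool whose result is erased. This removes the
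restriction on the noise.

\begin{corollary}\label{cor:selection}
Fix any $u,P_0,P_1$ and $\alpha>0$. Consider $(n,q,m,\kappa)$-multipools with
$\rho\to0$, with $\rho q$ converging in $(0,\infty)$, and with $\kappa L/m\to0$.
Select each pool independently with probability $\alpha cL/(mC)$, and test only
the selected pools, whose expected number is $\alpha n\rho L/C$. With probability
tending to one, the selected design has the following property.
If $\alpha>1$, the Bayes decoder has $\sens=1-o(1)$ and $\errI=o(1)$.
If $\alpha<1$, every decoder has $\sens\cdot(1-\errI)=o(1)$.
\end{corollary}

\begin{remark}
In a $2$-design, all pairs of items share the same number of pools, and
$\kappa/m=(q-1)/(n-1)$. Corollary~\ref{cor:selection} therefore applies to every
$2$-design as soon as $n\rho/L\to\infty$. In this sense, pairwise independence
can replace the full independence in \cite{SC16,NZ21}. For example, take
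noiseless tests on $n=q^2$ items with $\rho q\to\log2$. Then
$(1+\varepsilon)q\log q$ random lines of an affine plane of order~$q$ suffice,
and $(1-\varepsilon)q\log q$ tests of any kind do not. This is one bit per test.
\end{remark}

Corollary~\ref{cor:selection} does not preserve the constant column sum.
For a complete multipool with noiseless tests, we can show that the rate
$\log 2$ of COMP is not the limit.

\begin{theorem}\label{thm:noiseless}
Consider noiseless tests on multipools with $\kappa=1$, or on Kautz--Singleton
designs of fixed dimension. Let $\rho\to0$, $\rho q\to\log2$ and
$m/L\to\mu\in[10/7,\infty)$. Then the Bayes decoder has $\sens\to1$ and
$\errI\to0$. Thus these designs achieve $0.7$ bits per test.
\end{theorem}

\begin{remark}
We do not know whether complete multipools reach one bit per noiseless test, or
whether the factors $1\pm\varepsilon$ in Corollary~\ref{cor:KS} can be replaced
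by $1\pm o(1)$ at fixed~$p$. The proof gives no explicit value of~$\delta$, and
we make no claim about efficient decoding or exact recovery.
\end{remark}

\section{Side information and the entropy of an item}\label{sec:item}

This section prepares the proof of Theorem~\ref{thm:main} and establishes the
first of its two estimates. If the theorem were false, there would be a sequence
of counterexamples with $\rho\to0$ and $\kappa\Delta\to0$, along which $c$ and
$\alpha$ converge in $(0,\infty)$. We work with such a sequence until the end of
Section~\ref{sec:integration}, and we may pass to subsequences. Implied
constants may depend on $u$, on the limits of $c$ and~$\alpha$, and on the
parameter $\tau<1$ introduced below, but not on the item or pool.
The symbols $\avg_j$, $\avg_i$ and $\avg_{i\ni j}$ denote averages over all
items, all pools, and the pools containing~$j$.

We start with the noise. We have $F(0)=F(1)=0$ and
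\begin{equation}\label{eq:F}
  \Delta\le-F''(\pi)=\sum_y\frac{(P_0(y)-P_1(y))^2}{Q_\pi(y)}
  \le\frac\Delta{\pi(1-\pi)} .
\end{equation}
Hence $0\le F\le\Delta h$, and concavity gives
\begin{equation}\label{eq:Fcont}
  |F(\pi)-F(\pi')|\le\Delta\,h(|\pi-\pi'|).
\end{equation}
Moreover $\frac\Delta2\Var(u^N)\le C\le\Delta\log2$. Consequently
\begin{equation}\label{eq:scales}
  C=\Theta(\Delta),\qquad m\Delta=\Theta(L),\qquad\frac m{\kappa L}\to\infty .
\end{equation}

Let $(\mathcal N_\tau)_{\tau\in[0,1]}$ be a Poisson process of rate~$c$, and put
\[
  \xi_\tau=u^{\mathcal N_\tau}e^{-(1-u)(1-\tau)c},\qquad
  \varphi(\tau)=\frac{\E F(\xi_\tau)-\E F(\xi_1)}C .
\]
Then $C\varphi(\tau)$ is the information in an isolated test when each infected
item is known with probability~$\tau$. We have $\varphi(0)=1$ and $\varphi(1)=0$,
and differentiation gives
\begin{equation}\label{eq:phi'}
  -C\varphi'(\tau)=c\,\E\KL(Q_{u\xi_\tau}\|Q_{\xi_\tau}).
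\end{equation}
The right hand side is nondecreasing in~$\tau$, because $\xi_\tau$ is a
martingale and $\KL$ is jointly convex. So $\varphi$ is nonincreasing and
concave, whence
\begin{equation}\label{eq:phi}
  1-\tau\le\varphi(\tau)\le1,\qquad(1-\tau)|\varphi'(\tau)|\le\varphi(\tau).
\end{equation}

Next we add side information, with parameters $s\in[0,1]$ and $\tau\in[0,1)$.
Each infected item is independently \emph{known} with probability~$\tau$ and
\emph{hidden} otherwise. Let $K$ and $B$ be the sets of known and hidden items.
Every item thus has one of three \emph{types} $0$, $B$, $K$, and the types are
independent. Put
\[
  B_j=\one\{j\in B\},\quad a_i=|K\cap\Pi_i|,\quad b_i=|B\cap\Pi_i|,\quad
  \rho'=(1-\tau)\rho,\quad\beta=\rho'q .
\]
Each pool is independently \emph{observed} with probability~$s$, with
indicator~$o_i$. The observation~$W$ consists of~$K$, the set of observed pools,
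and their results. We write
\[
  p_j=p_j(W)=\E[B_j\mid W],\qquad\pi_i=\E[u^{N_i}\mid W].
\]

We realize the noise independently of the types. There is an activity bit for
each pair $j\in\Pi_i$, and there are samples $Y_i^0\sim P_0$ and $Y_i^1\sim P_1$
for each pool, one of which becomes~$Y_i$. It then makes sense to write
$W^{j\to\omega}$ for the observation obtained by resetting the type of~$j$
to~$\omega$. Define
\[
  S_j=p_j(W^{j\to B}),\qquad r_j=\E S_j,\qquad r=r(s,\tau)=\avg_jr_j .
\]
Thus $S_j$ is the posterior probability that $j$ would receive if it were hidden.
It is independent of the type of~$j$, and
\begin{equation}\label{eq:planting}
  \E[p_jf(p_j)]=\E[B_jf(p_j)]=\rho'\,\E f(S_j)
\end{equation}
for every bounded~$f$. In particular $\E p_j^2=\rho'r_j$. By Jensen's
inequality, $r$ is nondecreasing in~$s$. Since
$\E[X_j\mid W]=\one\{j\in K\}+p_j$, the same inequality gives
\begin{equation}\label{eq:rmon}
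  r(s,0)\le\tau+r(s,\tau).
\end{equation}

Condition (M3) enters only through the following lemma. A superscript $(j)$ on a
count means that item~$j$ is left out.

\begin{lemma}\label{lem:star}
Let $g$ be a function, which may vary along the sequence, with
$g(a,b,o)=O(1+a+b)$. Put $g_i=g(a_i^{(j)},b_i^{(j)},o_i)$ and
\[
  D_j=\Bigl|\avg_{i\ni j}(g_i-\E g_i)\Bigr| .
\]
For every fixed $\eta>0$, the probability $\Prob(D_j>\eta)$ decays faster than
any power of~$\rho$. For every random variable $w\in[0,1]$ with $\E w=O(\rho)$,
\begin{equation}\label{eq:star}
  \E[w(D_j+D_j^2)]=o(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Finner's inequality \cite{Fin92} states that
$\E\prod_if_i\le\prod_i(\E f_i^\kappa)^{1/\kappa}$ for nonnegative functions
$f_i$ of independent variables, if each variable enters at most $\kappa$ of the
functions. By (M3) it applies to $f_i=\exp(\theta(g_i-\E g_i)/\kappa)$.
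The $g_i$ have bounded exponential moments, so
$\E\prod_if_i\le\exp(O(\theta^2)m/\kappa)$ for $|\theta|\le1$. Hence
$\Prob(D_j>\eta)\le2\exp(-\Omega(\eta^2m/\kappa))$ for $\eta\le1$, and the first
claim follows from~\eqref{eq:scales}. All moments of $D_j$ are bounded. By
Cauchy--Schwarz, the left hand side of~\eqref{eq:star} is therefore at most
$(\eta+\eta^2)\E w+o(\rho)$ for every fixed~$\eta$.
\end{proof}

The weight $w$ may depend on the configuration in any way. This allows us to
take $w=p_j$ without knowing anything about the posterior.

Our aim is to compute the normalized entropy
\[
  G(s,\tau)=\frac{H(X\mid W)}{n\rho L}.
\]
It is nonincreasing in both arguments, and $G(0,\tau)=1-\tau+o(1)$ uniformly
in~$\tau$.

\begin{lemma}\label{lem:derivatives}
For $\tau\in(0,1)$,
\begin{equation}\label{eq:dtau}
  -\partial_\tau G=\frac1L\avg_j\E\log\frac1{S_j}\le\frac{\log(e/\rho')}L .
\end{equation}
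For $\tau\in[0,1)$,
\begin{equation}\label{eq:ds}
  \frac\alpha C\avg_i\E\bigl[F(\pi_i)-F(u^{N_i})\bigr]
  \le-\partial_sG\le\alpha\varphi(\tau)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Give each item its own parameter~$\tau_j$. Let $W'$ be $W$ without the
indicator of $j\in K$, and let $p=\E[X_j\mid W']$. Then
\[
  H(X\mid W)=H(X\mid W')-\E[h(\tau_jp)-p\,h(\tau_j)].
\]
At $\tau_j=\tau$, the derivative of the last expectation is
$\E[p\log\frac{1-\tau p}{(1-\tau)p}]=\rho\,\E\log(1/S_j)$. Summing over~$j$ gives
the identity in~\eqref{eq:dtau}. The inequality follows from
\begin{equation}\label{eq:tail}
  \rho'\,\Prob(S_j\le y)=\E[p_j\one\{p_j\le y\}]\le y .
\end{equation}

Likewise, $H(X\mid W)$ is affine in the observation probability of pool~$i$. If
$W_{-i}$ is $W$ without that pool, the slope is
\[
  -I(X;Y_i\mid W_{-i})=-\E\bigl[F(\E[u^{N_i}\mid W_{-i}])-F(u^{N_i})\bigr].
\]
By concavity of~$F$, the information decreases if we condition on $W$ in place of
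$W_{-i}$ inside~$F$, and increases if we condition only on~$a_i$. In the latter
case it equals $C\varphi(\tau)+o(\Delta)$, by Poisson approximation
and~\eqref{eq:Fcont}. Finally, $t/(n\rho L)=\alpha/C$.
\end{proof}

The next estimate comes from a likelihood ratio test on the pools of a single
item, as in \cite{SC18,CHH24}.

\begin{proposition}\label{prop:item}
For fixed $s\in[0,1]$ and $\tau\in(0,1)$,
\[
  -\partial_\tau G\le(1-r)\bigl(1+\alpha s\varphi'(\tau)\bigr)_++o(1).
\]
\end{proposition}

\begin{proof}
Fix~$j$. For a pool $i\ni j$, abbreviate $a=a_i^{(j)}$, $b=b_i^{(j)}$,
$\xi=u^ae^{-(1-u)\beta}$ and $v=u^{a+b}$. Let
$\Lambda_i=Q_{u\xi}(Y_i)/Q_\xi(Y_i)$ if the pool is observed and $\xi>0$, and
let $\Lambda_i=1$ otherwise. The product $\Lambda=\prod_{i\ni j}\Lambda_i$ is a
function of~$W$, and its factors are independent given the types.

Note that $1-\xi$ is bounded away from zero and that $v=O(\xi)$. If $a,b$ are
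replaced by independent Poisson variables with means $\tau c,\beta$, which costs
$O(\rho)$ in total variation, then $\E[v\mid a]=\xi$.

If $j$ is uninfected, the mean of $\Lambda_i$ given the types is
\[
  1-s(1-u)(v-\xi)\,\xi|F''(\xi)|=1+\Delta g^0(a,b),
\]
where $g^0=0$ if $\xi=0$. The function $g^0$ is bounded by~\eqref{eq:F}, and it
has mean $o(1)$. Lemma~\ref{lem:star} and $m\Delta=O(L)$ yield
\begin{equation}\label{eq:null}
  \E[\Lambda\mid X_j=0]\le\E\exp\Bigl(m\Delta\avg_{i\ni j}g^0_i\Bigr)\le e^{o(L)}.
\end{equation}

If $j$ is hidden, then $Y_i$ has law $Q_{uv}\le O(1)Q_{u\xi}$ given the types.
Since $\chi^2(Q_\pi\|Q_{\pi'})=(\pi-\pi')^2|F''(\pi')|$, both
$\chi^2(Q_{u\xi}\|Q_\xi)$ and $\chi^2(Q_{uv}\|Q_{u\xi})$ are $O(\Delta)$.
From $x\log^2x\le(x-1)^2$ we get
$\sum_yQ_{u\xi}\log^2(Q_{u\xi}/Q_\xi)=O(\Delta)$. So $\log\Lambda_i$ has
conditional variance $O(\Delta)$, and its conditional mean is
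\[
  s\KL(Q_{u\xi}\|Q_\xi)+s\sum_y(Q_{uv}-Q_{u\xi})\log\frac{Q_{u\xi}}{Q_\xi}
  =\Delta g^1(a,b).
\]
Here $g^1$ is bounded by Cauchy--Schwarz. The sum over~$y$ is $v-\xi$ times a
function of~$a$, so it has mean zero in the Poisson model. By
Lemma~\ref{lem:star}, Chebyshev's inequality and~\eqref{eq:phi'},
\begin{equation}\label{eq:alt}
  \log\Lambda=-\alpha s\varphi'(\tau)L+o(L)
  \quad\text{in probability, given $j\in B$.}
\end{equation}

Put $\ell=(1+\alpha s\varphi')_+$. Fix $\eta>0$ and let
$y=e^{-(\ell+2\eta)L}$ and $\theta=(-\alpha s\varphi'-\eta)L$. On the event
$\{p_j\le y\}$ we have $p_j\le2y\,\Prob(X_j=0\mid W)$. By~\eqref{eq:null},
\[
  \Prob(j\in B,\ p_j\le y,\ \Lambda\ge e^\theta)
  \le2y\,e^{-\theta+o(L)}=o(\rho).
\]
Together with~\eqref{eq:alt}, this shows $\log(1/S_j)\le(\ell+2\eta)L$ with
probability $1-o(1)$. In view of~\eqref{eq:tail}, it follows that
$\E(\log(1/S_j)-\ell L)_+=o(L)$. Now insert
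\[
  \log(1/S_j)\le1+(1-S_j)\ell L+\bigl(\log(1/S_j)-\ell L\bigr)_+
\]
into~\eqref{eq:dtau}.
\end{proof}

\section{Bounding the information in a pool}\label{sec:pool}

We now prove the matching estimate for the other derivative.

\begin{proposition}\label{prop:pool}
Along a subsequence, for almost all $(s,\tau)\in(0,1)^2$,
\[
  -\partial_sG\ge(1-r)\,\alpha\varphi(\tau)-o(1).
\]
\end{proposition}

Three lemmas precede the proof. The first says that a hidden item is either
identified or receives almost no posterior weight.

\begin{lemma}\label{lem:polar}
Along a subsequence, $\avg_j\E[S_j(1-S_j)]\to0$ for almost all
$(s,\tau)\in(0,1)^2$.
\end{lemma}

\begin{proof}
The slope of $\E p_j^2$ in the observation probability of pool~$i$ is
\[
  \E\sum_y\frac{\Cov(B_j,\one\{Y_i=y\}\mid W_{-i})^2}{\Prob(Y_i=y\mid W_{-i})}
  \ge\Delta\,\E\Cov(B_j,u^{N_i}\mid W_{-i})^2 .
\]
The right hand side is at least
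$\Delta\,\E[(1-o_i)\Cov(B_j,u^{N_i}\mid W)^2]$. We keep only the pools
containing~$j$ and use Jensen's inequality to obtain
\[
  \rho'\,\partial_sr_j\ge m\Delta\,\E\Cov(B_j,V_j\mid W)^2,\qquad
  V_j=\avg_{i\ni j}(1-o_i)u^{N_i}.
\]
Apply Lemma~\ref{lem:star} with $g=(1-o)u^{a+b}$, whose mean is
$\gamma=(1-s)(1-(1-u)\rho)^{q-1}$. If $j\notin K$, then
$V_j=(1-(1-u)B_j)\gamma+O(D_j)$. If $j\in K$, the covariance and $p_j$ vanish.
Hence
\[
  \Cov(B_j,V_j\mid W)=-(1-u)\gamma\,p_j(1-p_j)+O\bigl(\E[(B_j+p_j)D_j\mid W]\bigr).
\]
The error has second moment $o(\rho)$ by~\eqref{eq:star}, uniformly in~$s$.
With~\eqref{eq:planting} we conclude
\[
  \partial_sr_j\ge m\Delta\Bigl(\tfrac12(1-u)^2\gamma^2\,\E[S_j(1-S_j)^2]-o(1)\Bigr).
\]
Since $0\le r_j\le1$ and $m\Delta\to\infty$, the function
$(1-s)^2\avg_j\E[S_j(1-S_j)^2]$ tends to zero in $L^1(ds)$ for each~$\tau$,
and thus in $L^1((0,1)^2)$. A subsequence converges almost everywhere. It remains
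to note that $S^2(1-S)^2\le S(1-S)^2$.
\end{proof}

For the rest of this section, $(s,\tau)$ is a point at which
Lemma~\ref{lem:polar} holds. For $j\in\Pi_i$, let $\sigma_{ij}$ be the value that
$S_j$ takes when all other items of $\Pi_i$ are reset to type~$0$. The family
$(\sigma_{ij})_{j\in\Pi_i}$ is independent of the types in~$\Pi_i$. The second
lemma says that the identification of an item does not depend on the other items
of a typical pool.

\begin{lemma}\label{lem:stable}
Uniformly in~$j$, we have $\avg_{i\ni j}\E|S_j-\sigma_{ij}|\to0$.
\end{lemma}

\begin{proof}
Choose $i\ni j$ and then $l\in\Pi_i\setminus\{j\}$ uniformly at random.
In this proof, expectations include this choice, while conditional expectations
are taken at fixed~$l$. Let $w\in[0,1]$ be a random variable that does not depend
on the choice and has $\E w=O(\rho)$. Then \eqref{eq:star} with $g=a$ and $g=b$
gives
\begin{equation}\label{eq:type}
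  \E[w\mid l\text{ has type }\omega]=\E w+o(\rho)
\end{equation}
on average over~$l$, for $\omega=K$ and $\omega=B$, and hence also for
$\omega=0$. Put $R^\omega=p_j(W^{l\to\omega})$. The choices $w=B_jp_j$ and
$w=p_j^2$ show that
\begin{equation}\label{eq:moments}
  \E[B_jR^\omega]=\rho'r_j+o(\rho),\qquad\E(R^\omega)^2=\rho'r_j+o(\rho).
\end{equation}

We first compare the types $B$ and~$K$. The event $l\in K$ is visible in~$W$, so
$R^K=\E[B_j\mid W^{l\to K}]$. Also, $W^{l\to B}$ is a function of $W^{l\to K}$.
Hence $\E[R^KR^B]=\E[B_jR^B]$, and \eqref{eq:moments} gives
$\E(R^K-R^B)^2=o(\rho)$.

Next we compare the types $0$ and~$K$. Let $W^*$ consist of the list of pools in
which the activity bit of~$l$ is on, together with $W^{l\to0}$ with the results
of these pools deleted. Put $R^*=\E[B_j\mid W^*]$. One obtains $W^{l\to K}$
from~$W^*$ by adding $l$ to the known set, filling the gaps with the
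samples~$Y^1$, and forgetting the list. Given $W^*$, these samples are
independent of~$B_j$. Therefore $R^K=\E[R^*\mid W^{l\to K}]$ and
\begin{equation}\label{eq:first}
  \E(R^*-R^K)^2=\E(R^*)^2-\E(R^K)^2 .
\end{equation}
Write $R^*=f(W^{l\to0},\zeta)$, where $\zeta$ denotes the activity bits of~$l$
and $f$ takes values in $[0,1]$. If $\zeta'$ is an independent copy of~$\zeta$,
then $\E[(p_j-B_j)f(W,\zeta')]=0$. The event $X_l=0$ contributes
$(1-\rho)\E[(R^0-B_j)R^*]$ to this expectation. By~\eqref{eq:type}, the event
$X_l=1$ contributes at most $\E[X_l(p_j+B_j)]=O(\rho^2)$ in absolute value.
Hence $\E[R^0R^*]=\E(R^*)^2+O(\rho^2)$, and so
\begin{equation}\label{eq:second}
  \E(R^0-R^*)^2=\E(R^0)^2-\E(R^*)^2+O(\rho^2).
\end{equation}
By~\eqref{eq:moments}, the sum of \eqref{eq:first} and~\eqref{eq:second} is
$o(\rho)$. Thus $\E(R^0-R^K)^2=o(\rho)$.

Let $S_j^{l\to\omega}$ be the value of $S_j$ after resetting the type of~$l$.
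By Cauchy--Schwarz, for $\omega\in\{B,K\}$,
\[
  \E|S_j^{l\to\omega}-S_j^{l\to0}|=\E[B_j|R^\omega-R^0|]/\rho'=o(1).
\]
Finally, reset the items of $\Pi_i\setminus\{j\}$ to type~$0$ one after the
other. A step changes nothing unless its item is infected, which has
probability~$\rho$. The earlier resets amount to conditioning on an event of
probability at least $(1-\rho)^q$. Summing over the steps gives
\[
  \E|S_j-\sigma_{ij}|
  \le c(1-\rho)^{-q}\sum_{\omega\in\{B,K\}}\E|S_j^{l\to\omega}-S_j^{l\to0}|
  =o(1).\qedhere
\]
\end{proof}

The third lemma identifies the posterior mean
$\lambda_i=\lambda_i(W)=\E[b_i\mid W]=\sum_{j\in\Pi_i}p_j$.

\begin{lemma}\label{lem:mean}
We have
\[
  \avg_i\E\Bigl(\lambda_i-\sum_{j\in\Pi_i}
  \bigl(B_j\sigma_{ij}+\rho'(1-\sigma_{ij})\bigr)\Bigr)^2\to0 .
\]
\end{lemma}

\begin{proof}
The expression in the outer brackets is $\lambda_i-\beta-T_i$, where
$T_i=\sum_{j\in\Pi_i}(B_j-\rho')\sigma_{ij}$. We compute the three second
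moments. With $D_j$ defined by $g=b$, we have
\[
  \avg_{i\ni j}(b_i-\beta)=B_j+O(D_j+\rho),\qquad
  \avg_{i\ni j}(\lambda_i-\beta)=p_j+O(\E[D_j\mid W]+\rho).
\]
Double counting gives $\avg_i\sum_{j\in\Pi_i}=q\avg_j\avg_{i\ni j}$. Hence,
by~\eqref{eq:star},
\begin{align*}
  \avg_i\E(\lambda_i-\beta)^2
  &=\avg_i\E[\lambda_i(b_i-\beta)]
  =q\avg_j\E\Bigl[p_j\avg_{i\ni j}(b_i-\beta)\Bigr]\\
  &=\beta\avg_j\E S_j+o(1).
\end{align*}
By independence and Lemma~\ref{lem:stable},
\[
  \avg_i\E T_i^2=\beta\avg_j\E S_j^2+o(1).
\]
Replacing $\sigma_{ij}$ by $S_j$ changes $T_i$ by a quantity that tends to zero
in mean and is bounded by $b_i+\beta$. It therefore tends to zero in mean square.
Since $S_j$ does not depend on~$i$, we can count twice again:
\begin{align*}
  \avg_i\E[T_i(\lambda_i-\beta)]
  &=q\avg_j\E\Bigl[(B_j-\rho')S_j\avg_{i\ni j}(\lambda_i-\beta)\Bigr]+o(1)\\
  &=q\avg_j\E[(B_j-\rho')S_jp_j]+o(1)
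  =\beta\avg_j\E S_j^2+o(1).
\end{align*}
The second step uses
$\E[(B_j+\rho')\E[D_j\mid W]]=\E[(p_j+\rho')D_j]=o(\rho)$. Altogether,
\[
  \avg_i\E(\lambda_i-\beta-T_i)^2=\beta\avg_j\E[S_j(1-S_j)]+o(1),
\]
which tends to zero by Lemma~\ref{lem:polar}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
Let $\Pi=\Pi_i$ be a uniformly random pool. We drop the index~$i$ and regard it
as part of~$W$. We write $\approx$ if a difference tends to zero in probability.
All variables concerned have bounded moments of every order, so $\approx$ is
preserved by products and conditional expectations.

Put
\[
  \iota_j=\one\{\sigma_j>1/2\},\qquad
  M=\sum_{j\in\Pi}\iota_jB_j,\qquad\nu=\rho'\sum_{j\in\Pi}(1-\iota_j).
\]
Lemmas~\ref{lem:polar} and~\ref{lem:stable} show that $\E|\sigma_j-\iota_j|$ and
$\E|S_j-\iota_j|$ tend to zero on average over $j\in\Pi$. With
Lemma~\ref{lem:mean} we get
\begin{equation}\label{eq:lambda}
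  \lambda\approx M+\nu,\qquad\E\nu=(1-r)\beta+o(1).
\end{equation}

The set $U=\{j\in\Pi:p_j>1/2\}$ is a function of~$W$. The expected number of
hidden $j\in\Pi$ with $|S_j-\iota_j|\ge1/2$ is $o(1)$. Moreover,
$\E|U\setminus B|\le4\,\E\sum_{j\in\Pi}p_j^2(1-p_j)=o(1)$. Hence, with
probability $1-o(1)$,
\begin{equation}\label{eq:good}
  U=\{j\in\Pi\cap B:\iota_j=1\}.
\end{equation}
Let $V=(\Pi\cap B)\setminus U$, $v=|V|$ and $\hat\nu=\lambda-|U|$. Then
$\hat\nu$ is a function of~$W$, and
\[
  \hat\nu\approx\nu,\qquad b-\lambda\approx v-\hat\nu .
\]
We claim that, given~$W$, the number $v$ is approximately Poisson with
mean~$\hat\nu$.

Fix an integer $k\ge0$, and let $J$ range over the $k$-element subsets of~$\Pi$.
For $J\subseteq B$, let $W^J$ be $W$ with $J$ added to the known set, and let
$M^J=\sum_{j\in\Pi\setminus J}\iota_jB_j$. The test results do not distinguish
hidden from known items, and the types are independent. This has two
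consequences. First,
\begin{equation}\label{eq:palm}
  \E[b-k\mid W,\ J\subseteq B]=\lambda(W^J).
\end{equation}
Second, moving $J$ from $B$ to~$K$ multiplies the probability of a configuration
by $(\tau/(1-\tau))^k$ and leaves $\iota$ and $\nu$ unchanged. Thus
\[
  \E\sum_{J\subseteq B}\bigl|\lambda(W^J)-M^J-\nu\bigr|
  =\Bigl(\frac{1-\tau}\tau\Bigr)^k\E\Bigl[\binom ak|\lambda-M-\nu|\Bigr]=o(1).
\]
On the event~\eqref{eq:good} we have $M^J=M$ for all $J\subseteq V$. Together
with~\eqref{eq:lambda}, this gives
$\E\sum_{J\subseteq V}|\lambda(W^J)-\lambda(W)|=o(1)$. Since $U$ and $\lambda$
are functions of~$W$, identity~\eqref{eq:palm} now yields
\[
  \E\Bigl[\binom vk(b-k-\lambda)\Bigm|W\Bigr]
  =\E\Bigl[\sum_{J\subseteq V}\bigl(\lambda(W^J)-\lambda(W)\bigr)\Bigm|W\Bigr]
  \approx0 .
\]
Replacing $b-\lambda$ by $v-\hat\nu$, we obtain the recursion
\[
  (k+1)\,\E\Bigl[\binom v{k+1}\Bigm|W\Bigr]
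  \approx\hat\nu\,\E\Bigl[\binom vk\Bigm|W\Bigr].
\]
By induction, $\E[\binom vk\mid W]\approx\hat\nu^k/k!$ for every~$k$, which is
the claim.

We have $u^v=\sum_k(u-1)^k\binom vk$ and $\E\binom vk\le\beta^k/k!$. We may
therefore sum over~$k$, and find
\[
  \pi=\E[u^{a+b}\mid W]\approx u^{a+|U|}\,\E[u^v\mid W]
  \approx u^{a+M}e^{-(1-u)\nu}.
\]
Given~$\iota$, the variable $a+M$ is a sum of independent Bernoulli variables
with parameters at most~$\rho$ and total mean $c-\nu$. It is thus Poisson up to
an error $c\rho$ in total variation. By~\eqref{eq:Fcont},
\[
  \E[F(\pi)-F(u^{a+b})]=C\,\E\varphi(1-\nu/c)+o(\Delta).
\]
Since $0\le\nu\le\beta=(1-\tau)c$, concavity and $\varphi(1)=0$ give
$\varphi(1-\nu/c)\ge(\nu/\beta)\varphi(\tau)$. The proposition follows from
\eqref{eq:lambda} and~\eqref{eq:ds}.
\end{proof}

\section{Mutual information, sensitivity, and Type~I error}
\label{sec:integration}

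We combine Propositions~\ref{prop:item} and~\ref{prop:pool}, working along the
subsequence of the latter. If the tests were independent given~$K$, then $G$
would be asymptotically equal to
\[
  G_0(s,\tau)=1-\tau-\alpha s\varphi(\tau).
\]

\begin{lemma}\label{lem:entropy}
For fixed $s_0\in[0,1]$ and $\tau_0\in[0,1)$, we have
$G(s_0,\tau_0)=G_0(s_0,\tau_0)_++o(1)$.
\end{lemma}

\begin{proof}
The lower bound follows from $G\ge0$ and the upper bound in~\eqref{eq:ds}.
For the upper bound we may assume $\tau_0>0$, since \eqref{eq:dtau}
and~\eqref{eq:phi} make $G$ and $G_0$ equicontinuous at $\tau=0$. Put
\[
  e(s,\tau)=\Bigl(-\partial_\tau G
  +\frac{(1+\alpha s\varphi')_+}{\alpha\varphi}\,\partial_sG\Bigr)_+ .
\]
The terms containing $1-r$ in Propositions~\ref{prop:item} and~\ref{prop:pool}
cancel, so $e\to0$ almost everywhere. Fix $\eta>0$. By~\eqref{eq:dtau}, $e$ is
bounded on $[0,1]\times[\tau_0,1-\eta]$, so its integral over this set tends to
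zero.

Let $y_0=G_0(s_0,\tau_0)_++\eta$. It suffices to show that
$G(s_0,\tau_0)\le y_0+\eta+o(1)$. This is clear if $y_0+\eta\ge1-\tau_0$.
Otherwise, for $y\in[y_0,y_0+\eta]$, consider the level curve $G_0=y$, given by
\[
  s_y(\tau)=\frac{1-\tau-y}{\alpha\varphi(\tau)},\qquad\tau_0\le\tau\le1-y .
\]
On this curve $1+\alpha s_y\varphi'\ge0$ by~\eqref{eq:phi}, and
$s_y'=-(1+\alpha s_y\varphi')/(\alpha\varphi)$. So $s_y$ decreases from
$s_y(\tau_0)\le s_0$ to zero, and the derivative of $G$ along the curve is at
least~$-e$. It follows that
\[
  G(s_0,\tau_0)\le G(s_y(\tau_0),\tau_0)
  \le G(0,1-y)+\int_{\tau_0}^{1-y}e(s_y(\tau),\tau)\,d\tau .
\]
The first term on the right is $y+o(1)$. Now average over~$y$. Since
$|\partial_sG_0|\le\alpha$, the average of the second term is at most
$\alpha/\eta$ times the integral of~$e$ over $[0,1]\times[\tau_0,1-\eta]$, which
is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
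We show that (a), (b) and (c) eventually hold along our subsequence, which
contradicts its choice. Lemma~\ref{lem:entropy} at $(1,0)$ gives~(a).

For the other parts, put $r_*=r(1,0)$. At $(s,\tau)=(1,0)$ we have
$p_j=\E[X_j\mid Y]$. The expected number of errors of the Bayes decoder is
\begin{equation}\label{eq:bayes}
  \sum_j\E\min\{p_j,1-p_j\}\le2\sum_j\E[p_j(1-p_j)]=2n\rho(1-r_*).
\end{equation}
For any decoder and a uniformly random item~$j$, Cauchy--Schwarz gives
$\Prob(X_j=Z_j=1)^2=(\E[p_jZ_j])^2\le\rho r_*\Prob(Z_j=1)$, that is,
\begin{equation}\label{eq:any}
  \sens\cdot(1-\errI)\le r_* .
\end{equation}
So it remains to prove that $r_*\to1$ if $\lim\alpha>1$, and that $r_*\to0$ if
$\lim\alpha<1$.

Let $\lim\alpha>1$ and $\tau=0$. Double counting and Lemma~\ref{lem:star} with
$g=u^b$ give, uniformly in~$s$,
\begin{align*}
  \avg_i\E\Cov(N_i,u^{N_i}\mid W)
  &=q\avg_j\E\Bigl[(X_j-p_j)\avg_{i\ni j}u^{N_i}\Bigr]\\
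  &=-c(1-u)e^{-(1-u)c}\bigl(1-r(s,0)\bigr)+o(1).
\end{align*}
The square of the left hand side is at most $c\avg_i\E\Var(u^{N_i}\mid W)$.
By~\eqref{eq:F}, we also have
$\E[F(\pi_i)-F(u^{N_i})]\ge\frac\Delta2\E\Var(u^{N_i}\mid W)$. Since
$r(s,0)\le r_*$, inequality~\eqref{eq:ds} yields
\[
  -\partial_sG(s,0)\ge\Omega(1)(1-r_*)^2-o(1).
\]
Integrate over $[s_1,1]$ for a fixed $s_1\in(1/\lim\alpha,1)$. As $G(s_1,0)=o(1)$
by Lemma~\ref{lem:entropy}, we get $r_*\to1$.

Let $\lim\alpha<1$, and fix $0<\tau_1<1-\lim\alpha$. By~\eqref{eq:phi}, both
$G_0(1,\tau)$ and $1+\alpha\varphi'(\tau)$ are bounded below by a positive
constant on $[0,\tau_1]$. Lemma~\ref{lem:entropy}, Proposition~\ref{prop:item}
and bounded convergence give
\begin{align*}
  \int_0^{\tau_1}(1+\alpha\varphi')\,d\tau
  &=G(1,0)-G(1,\tau_1)+o(1)\\
  &\le\int_0^{\tau_1}\bigl(1-r(1,\tau)\bigr)(1+\alpha\varphi')\,d\tau+o(1).
\end{align*}
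Hence $\int_0^{\tau_1}r(1,\tau)\,d\tau\to0$. By~\eqref{eq:rmon},
$\limsup r_*\le\tau_1$, and $\tau_1$ can be arbitrarily small.
\end{proof}

\section{Noiseless testing beyond COMP}\label{sec:noiseless}

Here we prove Theorem~\ref{thm:noiseless}. Now $m=O(L)$, so Lemma~\ref{lem:star}
is not available. We use a conditionally independent copy of~$X$, a device known
from \cite{ZY98}. Put $k=n\rho$.

\begin{lemma}\label{lem:list}
Let $J$ and $\cL$ be random sets of items with $\E|J|=O(k)$,
$\E|J\setminus\cL|=o(k)$ and $\E|\cL|\le ke^{wL+o(L)}$, where $w\ge0$. Then
$H(J\mid\cL)\le wL\,\E|J|+o(kL)$.
\end{lemma}

\begin{proof}
If $J\subseteq\cL$, subadditivity over the items and concavity of~$h$ give
\[
  H(J\mid\cL)\le\E|\cL|\;h\Bigl(\frac{\E|J|}{\E|\cL|}\Bigr)
  \le\E|J|\,\log\frac{e\,\E|\cL|}{\E|J|}.
\]
Apply this to $J\cap\cL$ as a subset of~$\cL$, and to $J\setminus\cL$ as a subset
of all items.
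\end{proof}

Give the infected items independent marks, uniform in $[0,1]$, and let
$X_{\le\tau}$ be the set of those with mark at most~$\tau$. Fix a small $\eta>0$.
For $\tau<1$ and $y<1/2$, let $\cL(\tau,y)$ be the set of items~$j$ such that
\begin{enumerate}[(i)]
\item at least $(2^{-\tau}-\eta)m$ pools of~$j$ avoid $X_{\le\tau}$, and
\item at most a fraction~$y$ of these pools is negative.
\end{enumerate}

Suppose first that $\kappa=1$. Apart from $j$ itself, the pools of~$j$ are
disjoint. Each avoids $X_{\le\tau}\setminus\{j\}$ with probability
$2^{-\tau}+o(1)$, and then avoids $X\setminus\{j\}$ with conditional probability
$2^{\tau-1}+o(1)$. So in expectation only $o(k)$ items of
$X\setminus X_{\le\tau}$ violate~(i). Chernoff's bound for the uninfected items
gives
\begin{equation}\label{eq:listsize}
\begin{gathered}
  \E|\cL(\tau,y)|\le k\,e^{w(\tau,y)L+o(L)},\\
  w(\tau,y)=\bigl(1-\mu(2^{-\tau}-\eta)\KL(y\|2^{\tau-1})\bigr)_+ ,
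\end{gathered}
\end{equation}
where $\KL$ refers to Bernoulli distributions.

Both statements also hold for Kautz--Singleton designs of fixed dimension~$d$.
There, at most $m^2q/|\F|$ items share two or more pools with~$j$. The
probability that more than $\sqrt m$ of them are infected is at most
$(m^2c/|\F|)^{\sqrt m}=o(\rho)$. Ignoring these items makes the pools of~$j$
independent, and outside this event it affects at most $d\sqrt m=o(m)$ pools.

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
Let $\delta=0.002$ and $K=X_{\le1-\delta}$. Given~$Y$, draw $X'$ from the
posterior, independently of $X$, and give it its own marks. Then $(X',Y)$ has the
law of $(X,Y)$, and $\E|X\cap X'|=r_*k$ with $r_*$ as in~\eqref{eq:bayes}.
We estimate $H(X'\mid K)$ from both sides.

The list $\cL(1-\delta,0)$ is a function of $(K,Y)$, and $w(1-\delta,0)=0$ for
small~$\eta$. Lemma~\ref{lem:list} gives $H(X\mid K,Y)=o(kL)$. Since $Y$ is a
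function of~$X'$, and also of~$X$,
\begin{equation}\label{eq:lower}
  H(X'\mid K)\ge H(Y\mid K)=H(X\mid K)-H(X\mid K,Y)=(\delta+o(1))kL .
\end{equation}

For the upper bound, divide $[0,1]$ into a fixed number of equal intervals. We
describe $X'$, together with the interval of each mark, in three steps.
The set $X'\cap K$ costs $O(k)$. The set $(X'\cap X)\setminus K$ has expected
size $\delta r_*k$ and costs at most $\delta r_*kL+O(k)$. The intervals of the
marks of these two sets cost another $O(k)$. Last, we describe $X'\setminus X$
one interval at a time, in increasing order.

At the interval starting at~$\tau$, the set $X'_{\le\tau}$ has already been
described. Let $\cL'$ be the set of items that satisfy (i) for $X'_{\le\tau}$ and
for which at most a fraction $\delta+\eta$ of the pools counted in~(i)
avoid~$K$. This list can be computed from what is known. Negative pools
avoid~$K$, so $\cL'$ is contained in the list $\cL(\tau,\delta+\eta)$ of~$X'$,
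and \eqref{eq:listsize} applies to it.

If $j\in X'\setminus X$, each pool of~$j$ is positive and thus contains an item
of~$X$ different from~$j$. Given $X$, $X'$ and the marks of~$X'$, each such pool
avoids $K$ with probability at most~$\delta$. These events depend on independent
marks, each of which affects at most $\kappa=O(1)$ of the pools. By Finner's
inequality, as in the proof of Lemma~\ref{lem:star}, an item
$j\in X'\setminus X$ satisfying~(i) lies in~$\cL'$ with probability $1-o(1)$.
So Lemma~\ref{lem:list} applies to the items of $X'\setminus X$ in the current
interval. Their expected number is $(1-r_*)k$ times its length.

We sum over the intervals, and then let $\eta$ and the length of the intervals
tend to zero. This gives
\begin{equation}\label{eq:upper}
\begin{gathered}
  H(X'\mid K)\le\bigl(\delta r_*+\gamma(1-r_*)+o(1)\bigr)kL,\\
  \gamma=\int_0^1\bigl(1-\mu2^{-\tau}\KL(\delta\|2^{\tau-1})\bigr)_+\,d\tau .
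\end{gathered}
\end{equation}
The function
$f(\tau)=-2^{-\tau}\log(1-2^{\tau-1})=\sum_{l\ge1}2^{(l-1)\tau-l}/l$ is convex,
with $f(0)=\log2$ and $f'(0)=(1-\log2)\log2$. Since $h(0.002)<0.0145$,
\[
  2^{-\tau}\KL(\delta\|2^{\tau-1})\ge(1-\delta)f(\tau)-h(\delta)
  \ge0.677+0.21\tau .
\]
With $\mu\ge1/0.7$ we find $\gamma\le0.023^2/(2\cdot0.21\cdot0.7)<0.0018<\delta$.
By \eqref{eq:lower} and~\eqref{eq:upper}, $(\delta-\gamma)(1-r_*)\le o(1)$.
Hence $r_*\to1$, and \eqref{eq:bayes} completes the proof.
\end{proof}

\section{Application to pooling matrices}\label{sec:matrices}

It remains to derive the two corollaries. The proof of Theorem~\ref{thm:main}
shows that, for small enough~$\delta$, the quantity $r_*$ is as close as we wish
to~$1$ in case~(b) and to~$0$ in case~(c). Inequalities \eqref{eq:bayes}
and~\eqref{eq:any} hold for every design, and $r_*$ does not decrease when tests
are added.

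\begin{proof}[Proof of Corollary~\ref{cor:KS}]
Two different polynomials of degree less than~$d$ agree in at most $d-1$ points.
The design is therefore an $(|\F|^d,|\F|^{d-1},m,d-1)$-multipool. For symmetric
noise and $c=\log2$, we have $\Delta=2(1-2p)^2$ and $C=\log2-h(p)$, so
$\alpha=t/t^*$. Choose $p_0$ such that $2(d-1)(1-2p_0)^2\le\delta$. One
evaluation point changes $\alpha$ by $O(1/L)$, and $|\F|/L\to\infty$. By removing
evaluation points in the first case and adding some in the second, we may thus
assume $\alpha\in[\varepsilon,1/\varepsilon]$. Now Theorem~\ref{thm:main}
applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
Let $s=\alpha cL/(mC)$, which tends to zero. Replace $P_0$ and $P_1$ by their
mixtures, with weights $s$ and $1-s$, with a point mass at a new symbol ``not
tested''. This multiplies $F$, $C$ and $\Delta$ by~$s$. For the new noise, the
complete multipool has normalized number of tests~$\alpha$, and
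$\kappa s\Delta=O(\kappa L/m)\to0$. Hence $r_*\to1$ if $\alpha>1$, and $r_*\to0$
if $\alpha<1$. This $r_*$ is the average, over the selection, of the
corresponding quantity for the selected design, which lies in $[0,1]$. The latter
therefore converges to the same limit in probability, and \eqref{eq:bayes}
and~\eqref{eq:any} give the claim.
\end{proof}

\begin{remark}
Besides the lines of an affine plane, Corollary~\ref{cor:selection} covers the
affine hyperplanes of $\F^d$ for fixed~$d$. It also covers the progressions
$\{x,x+y,\dots,x+(q-1)y\}$ with $y\ne0$ modulo a prime~$n$, provided that
$n\rho/L\to\infty$. Both families are $2$-designs, because the affine group acts
transitively on pairs of distinct points. In each case a pool is specified by
$O(\log n)$ random bits.
\end{remark}

\end{document}
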